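# Instance-Optimal Rates for Robust Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who inspects a training set and replaces an $\epsilon$-fraction of it can mislead a convex learner. For gradients with bounded covariance, the worst-case excess risk is known up to logarithmic factors when the population risk is smooth. We determine the optimal risk for *each* convex objective. One polynomial-time algorithm, told neither the noise level nor the shape of the objective, attains the local minimax risk of every objective, up to a constant factor in the noise level and an additive tolerance $\zeta$. It needs $O((d+\log\log(LD/\zeta))/\epsilon)$ samples, where $L$ is the Lipschitz constant of the risk and $D$ is the diameter of the domain. Nothing is assumed smooth, and individual losses need not be convex. Every term in our bound is necessary, including the iterated logarithm. The main tool is a transfer theorem: $n$ corrupted, heavy-tailed samples can replace $\Omega(n)$ fresh Gaussian gradient queries in any first-order method of sufficiently high confidence. It also gives the worst-case rate with no logarithmic factors, answering two questions of Gao, Lowy, Zhou, and Wright.

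## 1 Introduction

Training data is often collected from sources that cannot be trusted. For mean estimation, the effect of a few malicious records is well understood, and efficient algorithms attain the optimal error [4–7]. For optimization, the standard approach is to apply these algorithms to sample gradients [2, 3].

The strongest general guarantee of this kind that we know is due to Gao, Lowy, Zhou, and Wright [1]. For a smooth population risk and gradient covariance at most $\sigma^2I$, they obtain excess risk
$$\tilde O\Big(\sigma D\sqrt\epsilon+\sigma D\sqrt{d\log(1/\tau)/n}\Big)$$
with probability $1-\tau$. If nothing is smooth, $\sigma$ is replaced by $\sigma+L$. They ask whether the logarithms can be removed, and whether a lower bound can capture the dependence on $\tau$.

This rate describes the hardest objective, which is nearly flat on the whole domain. It does not say how much damage an adversary can do to the objective actually at hand. We answer that question, and settle the two questions above along the way.

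### 1.1 Problem Setup and Motivation

**Notation.** Norms are Euclidean or spectral, and $\|v\|_H^2=v^\top Hv$. We write $B(x,R)$ for a closed ball and $\Pi_K$ for projection onto $K$, with $\Pi^H_K$ the projection in $\|\cdot\|_H$. For a random vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $c,C,C_0$ denote positive absolute constants. All maps are assumed jointly measurable.

Let $P$ be a distribution over functions $f:\mathcal W\to\mathbb R$, each equipped with a gradient field $\nabla f$. The population risk is $F=\mathbb Ef$. Fix a minimizer $w^*$ and write $\Delta(w)=F(w)-F(w^*)$.

**Definition 1 ($\epsilon$-contamination).** An adversary sees $n$ independent draws from $P$ and overwrites at most $\epsilon n$ of them. The learner receives the result $f_1,\dots,f_n$, and then tosses its own coins.

If the adversary may also reorder the samples, the learner shuffles them first.

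**Assumption 2.**

1. $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.
2. $F$ is convex. For each $w$, the vector $g(w):=\mathbb E\nabla f(w)$ is a subgradient of $F$ at $w$, and $\|g(w)\|\le L$.
3. For fixed $u,v\in\mathcal W$, almost surely $f(u)-f(v)=\int_0^1\langle\nabla f(v+s(u-v)),u-v\rangle\,ds$.

**Assumption 3.** The noise profile
$$\sigma(R):=\sup\big\{\|\operatorname{Cov}\nabla f(w)\|^{1/2}:\ w\in\mathcal W\cap B(w^*,R)\big\}$$
is bounded by a finite number $\sigma$.

The integral identity holds for differentiable losses, and for convex losses with any choice of subgradients. A smooth risk on a compact domain is Lipschitz, so this setting includes that of [1].

We measure the difficulty of an objective by its *modulus*
$$\omega_F(a):=\max_{w\in\mathcal W}\big\{a\|w-w^*\|-\Delta(w)\big\}.$$
This is how suboptimal $w^*$ can become when a linear function of slope $a$ is added to $F$. It is at most $aD$. It is at most $a^2/(2\mu)$ under $\mu$-strong convexity, and it vanishes at a sufficiently sharp minimum. An adversary can hide a slope of order $\sigma\sqrt\epsilon$, which leads to our question.

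> Can one efficient algorithm achieve excess risk $\omega_F(O(\sigma\sqrt\epsilon))$ for every convex $F$, with essentially the sample size needed to estimate a single mean?

### 1.2 Our Contributions

For a tolerance $\zeta\in(0,LD]$, put
$$J=\big\lceil\log_2(5000LD/\zeta)\big\rceil,\qquad \alpha=\sqrt{\epsilon+\frac{d+\log(1/\tau)+\log J}{n}}.\tag{1}$$

1. **A transfer theorem (Section 2).** Guarantees proved for fresh Gaussian gradient noise carry over to one reused, corrupted sample. Convexity plays no role in this step.
2. **Instance-optimal rates (Section 3).** We achieve excess risk $\omega_F(C\sigma\alpha)+\zeta$ in time polynomial in $n$, $d$, and $\log(LD/\zeta)$. The algorithm does not know $\sigma$, and it benefits when the noise is smaller near $w^*$.
3. **Matching lower bounds (Section 3).** The bound is optimal for every objective once $\epsilon n+\log(1/\tau)\ge d+\log J$. Each of the four terms in $\alpha$ is necessary.
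4. **The exact worst-case rate (Section 4).** The minimax rate is $\sigma D\alpha_0$, where $\alpha_0^2=\epsilon+(d+\log(1/\tau))/n$. The upper bound extends to monotone variational inequalities.

| Result | Needs smoothness | Excess risk | Passes over the data |
|---|---|---|---|
| [1] | $F$ is $\beta$-smooth | $\tilde O\big(\sigma D(\sqrt\epsilon+\sqrt{d\log(1/\tau)/n})\big)$ | polynomial in $\beta$ |
| [1] | no | the same, with $\sigma+L$ for $\sigma$ | polynomial |
| Theorem 12 | no | $O(\sigma D\alpha_0)$ | polynomial in $L$ |
| Theorem 8 | no | $\omega_F(C\sigma\alpha)+\zeta$ | polynomial in $d$ and $J$ |

## 2 Revisiting the Net Argument

A robust gradient estimate is accurate at a point chosen in advance, but the iterates of an optimizer depend on the data. Splitting the sample does not restore independence, because a corrupted record in one part can depend on the other parts.

The usual remedy is a union bound over a net [1, 8]. A net of spacing $\xi$ costs $d\log(D/\xi)$ in place of $d$, and smoothness is used to pass from the net to the iterates.

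We do not try to make the estimates accurate everywhere. Instead, we add Gaussian noise to them and compare the resulting trajectory with one driven by the true gradients. That second trajectory is independent of the data. The comparison needs only a moment bound at each fixed point.

**Lemma 4 (Moments of a robust mean).** Let $p\ge\max\{2,d,\epsilon n\}$ be an integer with $160p\le n$. There is a deterministic polynomial-time estimator $\mathsf{RM}_p$ with the following property. On $n$ $\epsilon$-contaminated samples from a distribution on $\mathbb R^d$ with mean $\mu$ and covariance at most $\sigma^2I$,
$$\|\mathsf{RM}_p-\mu\|_{L^p}\le C_0\,\sigma\sqrt{p/n}.$$
The estimator does not use $\sigma$.

From now on, $\hat g(w)=\mathsf{RM}_p(\nabla f_1(w),\dots,\nabla f_n(w))$.

**Definition 5 (Gaussian-query algorithm).** Such an algorithm adaptively chooses a bounded number of queries $(w_t,\nu_t)$, with $w_t\in K\subseteq\mathcal W$ and $\nu_t>0$. In the *ideal run* it receives $g(w_t)+\nu_t\xi_t$. In the *real run* it receives $\hat g(w_t)+\nu_t\xi_t$. The $\xi_t$ are independent standard Gaussian vectors. The algorithm has *budget* $Q$ if $\sum_t\nu_t^{-2}\le Q$ on every transcript.

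**Theorem 6 (Transfer).** Let $p\ge2$, and suppose that $\|\hat g(w)-g(w)\|_{L^p}\le r_0$ for each fixed $w\in K$. If $Qr_0^2\le p/15$, then every set $E$ of transcripts satisfies
$$\Pr\nolimits_{\rm real}(E)\le e^{p/4}\big(\Pr\nolimits_{\rm ideal}(E)+e^{-p}\big)^{1/2}.$$

By Lemma 4, we may take $Q=cn/\sigma^2$. This is the budget of $cn$ fresh gradients with noise $N(0,\sigma^2I)$, and it may be divided among any number of queries. Thus a method that fails with probability $O(e^{-p})$ under Gaussian noise, for $p$ as in Lemma 4, fails with probability $O(e^{-p/4})$ on the corrupted sample. Appendices B and C contain the proofs.

**Related work.**

- *Adaptivity.* Adding noise to control adaptivity goes back to [9, 10]. Changes of measure along noisy trajectories appear in generalization bounds [11, 12]. Our stopping argument makes a single polynomial moment sufficient.
- *Robust means.* The estimator in Lemma 4 is the known filter on bucket means [5, 6], and its analysis uses Gaussian rounding as in [7]. We prove the moment bound because a guarantee at one confidence level does not suffice.
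- *Local complexity.* Moduli of continuity are classical in robust statistics [13]. Zhu et al. [14] introduced local minimax complexity for uncorrupted convex optimization and attained it in one dimension, up to logarithms. Duchi and Ruan [15] developed an asymptotic theory based on linear perturbations. Restarts that adapt to uniform convexity appear in [16].
- *Subroutines.* Our selection step combines median-of-means tournaments [17] with chained robust estimates [18]. Our inner solver uses space dilation [19], with a potential as in [20].
- *Fresh gradients.* For uncorrupted isotropic noise, cutting planes remove the polynomial dependence on $L$ at the price of logarithmic factors [21]. Sharp confidence bounds for fresh heavy-tailed gradients are given in [22].

## 3 Instance-Optimal Rates without Smoothness

The algorithm repeatedly solves the problem on balls around its current point. It tries every dyadic radius and noise scale, and keeps the best output. Set
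$$p=\big\lceil\epsilon n+20d+16\log(3J/\tau)\big\rceil,\qquad m=50dJ,\qquad\delta_j=2^{-j}D.$$
Let $[x]_j$ be a nearest point to $x$ in the grid $\mathcal G_j=(\delta_j/\sqrt d)\,\mathbb Z^d$. The grids are nested, and $\|[x]_j-x\|\le\delta_j/2$.

**Comparing two points.** Let $M(u,v)$ be $\mathsf{RM}_p$ applied to the scalars $f_1(u)-f_1(v),\dots,f_n(u)-f_n(v)$. If $\|x-y\|\le\delta_J$, define $\mathsf{Gap}(x,y)=0$. Otherwise let $i$ be the largest index with $\delta_i\ge\|x-y\|$. Put $x_j=\Pi_{\mathcal W}([x]_j)$ and $y_j=\Pi_{\mathcal W}([y]_j)$, and define
$$\mathsf{Gap}(x,y)=M(x_i,y_i)+\sum_{j=i+1}^J\big(M(x_j,x_{j-1})-M(y_j,y_{j-1})\big).$$
This is an estimate of $F(x)-F(y)$.

**Algorithm 1: Robust Multiscale Descent.** Start from any $x\in\mathcal W$. Repeat the following $J$ times, and output the final $x$.

1. For all $i,l\in\{0,\dots,J\}$, run Algorithm 2 on $K=\mathcal W\cap B([x]_i,2\delta_i)$. Use diameter bound $4\delta_i$, scale $r=2^{-l}L$, and starting point $\Pi_{\mathcal W}([x]_i)$. Answer its queries as in the real run.
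2. Let $\mathcal X$ consist of these outputs together with $x$.
3. Replace $x$ by a minimizer over $y\in\mathcal X$ of $\max_{z\in\mathcal X}\mathsf{Gap}(y,z)$.

**Algorithm 2: Noisy Descent with Space Dilation.** The inputs are $K$, a diameter bound $R$, a scale $r$, and a starting point $w\in K$. Divide points by $R$ and gradients by $r$, so that $R=r=1$. Set $H=I$ and $T=m^4$. Repeat $T$ times:

1. Query $w$ at noise level $\sqrt{T/p}$, and call the answer $y$.
2. *Gradient step.* If $\|y\|_{H^{-1}}\le9\sqrt T$, record $w$ and set $w\leftarrow\Pi_K^H(w-H^{-1}y/T)$.
3. *Dilation step.* Otherwise, query $w$ at noise level $m/\sqrt p$, call the answer $z$, and set in order
$$u=z/\|z\|_{H^{-1}},\qquad H\leftarrow H+\frac{uu^\top}{10m},\qquad w\leftarrow\Pi^H_K(w-H^{-1}u/m).$$
Leave the loop if this was dilation number $m^2$.

Output the average of the recorded points, or the starting point if none were recorded.

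**Proposition 7.** Let $K\subseteq\mathcal W$ be closed and convex, with diameter at most $R$. Suppose that $m\ge50d\log(2+L/r)$ and $p\ge\max\{d,\log T\}$. Algorithm 2 has budget $2p/r^2$. In the ideal run, with probability at least $1-3e^{-p}$, its output has risk at most $\min_KF+100rR$.

**Polynomial runtime.** Algorithm 1 makes $O(d^4J^7)$ calls to $\mathsf{RM}_p$. We work in real arithmetic. The primitives are sample values and gradients, eigendecompositions, and minimization of a convex quadratic over $\mathcal W$ or its intersection with a ball.

Our main result is the following.

**Theorem 8.** Suppose that Assumptions 2 and 3 hold and $\alpha\le c$. With probability at least $1-\tau$, the output $\hat w$ of Algorithm 1 satisfies
$$\Delta(\hat w)\le\zeta+\sup_{w\in\mathcal W}\Big\{C\alpha\,\sigma\big(7\|w-w^*\|\big)\,\|w-w^*\|-\Delta(w)\Big\}\le\zeta+\omega_F(C\sigma\alpha).$$

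Maximizing over $\rho=\|w-w^*\|$ gives the following bounds, all for the same algorithm.

**Corollary 9.** On the event of Theorem 8, $\Delta(\hat w)-\zeta$ is at most:

1. $C\sigma D\alpha$, in all cases;
2. $\big((C\sigma\alpha)^\kappa/\mu\big)^{1/(\kappa-1)}$, if $\Delta(w)\ge\mu\rho^\kappa$ with $\kappa>1$;
3. $0$, if $\Delta(w)\ge C\sigma\alpha\rho$;
4. $C^2\sigma_0^2\alpha^2/\mu$, if $\Delta(w)\ge\mu\rho^2/2$ and $\sigma(R)\le\sigma_0+bR$ with $28C\alpha b\le\mu$.

The next theorem shows that none of the terms in $\alpha$ can be dropped.

**Theorem 10 (Lower bounds).** Let $\tau\le1/8$ and $\sigma>0$, and fix any algorithm. Every instance below has gradient covariance at most $\sigma^2I$.

(a) Let $F$ be any objective satisfying Assumption 2, and let $a=c\sigma\min\{1,\sqrt{\epsilon+\log(1/\tau)/n}\}$. There are an instance with objective $F-\langle u,\cdot\rangle$, where $\|u\|=a$, and an adversary for which the excess risk is at least $\omega_F(a)/2$ with probability greater than $\tau$.

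(b) Suppose that $\mathcal W$ is a ball centered at $w^*=0$ and $F$ depends only on $\|w\|$. Then the same conclusion holds with $a=\frac{\sigma}{10}\sqrt{d/n}$ and no contamination.

(c) Let $1\le s\le n$ be an integer and $a=\frac\sigma3\sqrt{s/n}$. There is a $\zeta$, depending only on $a$ and $s$, with $\log\log(a/\zeta)=O(s)$ and the following property. On some uncontaminated instance with $\mathcal W=[0,1]$ and $\Delta(w)=a|w-w^*|$, the excess risk exceeds $\zeta$ with probability at least $1/4$.

**Remark 11 (Instance optimality).** Suppose that $\epsilon n+\log(1/\tau)\ge d+\log J$ and $\alpha\le c$. Consider the instances whose objective differs from $F$ by a linear function of slope at most $\sigma\alpha$. By part (a), even an algorithm designed for $F$ incurs risk $\frac12\omega_F(c\sigma\alpha)$ on this class. Algorithm 1, given any Lipschitz bound valid for the class, incurs at most $2\omega_F((C+1)\sigma\alpha)+\zeta$ on all of it. This follows from the inequality
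$$\omega_{F-\langle u,\cdot\rangle}(a)\le2\,\omega_F(a+\|u\|),\tag{2}$$
proved in Appendix A. By part (b), for radial objectives the match needs only $\epsilon n+d+\log(1/\tau)\ge\log J$.

In part (c), $\omega_F(a)=0$. Any bound of the form $\zeta+\omega_F(a')$ therefore needs $a'=\Omega(\sigma\sqrt{\log J/n})$.

### 3.1 Proof Sketch of Theorem 8

Let $\rho$ be the distance from the current point to $w^*$. One of the balls in Step 1 has radius comparable to $\rho$ and contains $w^*$. Its center depends on the data, but it is one of only $11^d$ grid points. Proposition 7 and Theorem 6 therefore give a candidate with excess risk $O(\sigma\alpha\rho)$.

By the definition of the modulus, $\sigma\alpha\rho$ is a small fraction of $\Delta(x)+\omega_F(C\sigma\alpha)$. The tournament finds a comparably good candidate. So each round halves the gap between the current risk and the modulus. The full proof is in Appendix E.

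## 4 Projected Gradient Descent with Added Noise

If only the worst-case rate is wanted and $\sigma$ is known, a simpler method removes even the iterated logarithm. Set
$$p=\lceil\epsilon n+d+4\log(2/\tau)\rceil,\quad r=4C_0\sigma\sqrt{p/n},\quad T=\lceil L^2/r^2\rceil,\quad\nu=r\sqrt{T/p},\quad\eta=\frac D{rT}.$$

**Algorithm 3.** From any $w_1\in\mathcal W$, iterate $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta(\hat g(w_t)+\nu\xi_t)\big)$. Output $\hat w=\frac1T\sum_{t\le T}w_t$.

**Theorem 12.** Suppose that Assumptions 2 and 3 hold and $\alpha_0\le c$. With probability at least $1-\tau$,
$$\Delta(\hat w)\le C\sigma D\Big(\sqrt\epsilon+\sqrt{\tfrac{d+\log(1/\tau)}n}\Big).$$
If $L\ge\sigma$ and $\tau\le1/8$, this is minimax optimal up to the constant.

More generally, let the samples be vector fields with covariance at most $\sigma^2I$, whose mean $g$ is monotone and bounded by $L$. Then the same bound holds for $\sup_{w\in\mathcal W}\langle g(w),\hat w-w\rangle$.

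The Lipschitz constant affects neither the bound nor the required sample size. The proof is in Appendix F.

## 5 Conclusion and Future Work

Under bounded covariance, the damage an adversary can do to a convex problem is that of one linear perturbation of slope $\Theta(\sigma\sqrt\epsilon)$. An efficient algorithm reaches this limit for every objective. Its sample size is that of robust mean estimation, plus a necessary iterated logarithm.

Three questions remain.

1. When $\epsilon n+\log(1/\tau)\ll d$, we have shown instance optimality only for radial objectives. What is achievable for elongated sublevel sets?
2. To what extent can an efficient method adapt to an unknown anisotropic covariance?
3. Our constants and the exponents in the running time are large. Can they be made practical?

## A Lower Bounds

### A.1 Terms due to Corruption and Confidence

Set
$$q=\max\Big\{\frac\epsilon2,\ \min\Big\{\frac12,\frac{\log(1/(4\tau))}{2n}\Big\}\Big\}.$$
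Since $\tau\le1/8$, we have $a\le\sigma\sqrt q$ for a suitable $c$. Let $\bar w$ attain $\omega_F(a)$, and let $v$ be a unit vector with $\langle v,\bar w-w^*\rangle=\|\bar w-w^*\|$.

Consider the two distributions of $f=F\mp\chi\,(a/q)\langle v,\cdot\rangle$, where $\chi\sim\mathrm{Bernoulli}(q)$. Their gradient covariances are at most $(a^2/q)I\preceq\sigma^2I$. Their objectives are $F_\pm=F\mp a\langle v,\cdot\rangle$. At any point $w$, the two excess risks sum to
$$2F(w)-\min F_+-\min F_-\ \ge\ 2F(w^*)-F_+(\bar w)-F_-(w^*)=\omega_F(a).$$
So for one of the two signs, the algorithm's output on the input $(F,\dots,F)$ has excess risk at least $\omega_F(a)/2$ with probability at least $1/2$.

If $q=\epsilon/2$, then by Markov's inequality at most $\epsilon n$ samples have $\chi=1$, with probability at least $1/2$. The adversary replaces those samples by $F$, and the algorithm fails with probability at least $1/4$.

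Otherwise, all samples equal $F$ with probability $(1-q)^n\ge e^{-2qn}\ge4\tau$. The algorithm then fails with probability at least $2\tau$. This proves (a).

To prove (2), let $w_u$ be a minimizer of $F-\langle u,\cdot\rangle$, and let $\Delta_u$ be the corresponding excess risk. Comparison with $w^*$ gives $\Delta_u(w)\ge\Delta(w)-\|u\|\|w-w^*\|$ for all $w$. Since $\Delta_u(w_u)=0$,
$$a\|w-w_u\|-\Delta_u(w)\le\sum_{x\in\{w,w_u\}}\big(a\|x-w^*\|-\Delta_u(x)\big)\le2\,\omega_F(a+\|u\|).\qquad\square$$

### A.2 Term due to Dimension

Write $\Delta(w)=\phi(\|w\|)$. Draw $\theta$ uniformly from $\{\pm1/\sqrt d\}^d$, and let $f=F-\langle X,\cdot\rangle$ with $X\sim N(a\theta,\sigma^2I)$.

The statistic $Y=\sqrt n\,\bar X/\sigma$ is sufficient. Its coordinates have law $N(\pm\lambda,1)$ with $\lambda=1/10$. Hence $\mathbb E[\theta_j\mid Y]=\tanh(\lambda Y_j)/\sqrt d$.

Let $\hat v=\hat w/\|\hat w\|$, with $\hat v=0$ if $\hat w=0$. Then
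$$\mathbb E\langle\theta,\hat v\rangle\le\big(\mathbb E\|\mathbb E[\theta\mid Y]\|^2\big)^{1/2}\le\lambda\sqrt{1+\lambda^2}\le1/8.$$
Markov's inequality for $1+\langle\theta,\hat v\rangle$ shows that $\langle\theta,\hat v\rangle\le1/2$ with probability at least $1/4$. On this event the excess risk is
$$\omega_F(a)-\big(a\langle\theta,\hat w\rangle-\phi(\|\hat w\|)\big)\ \ge\ \omega_F(a)-\omega_F(a/2)\ \ge\ \omega_F(a)/2.$$
The last step holds because $\omega_F$ is convex and $\omega_F(0)=0$. Fixing a worst $\theta$ proves (b). $\square$

### A.3 The Iterated Logarithm

Consider the middle-thirds tree on $[0,1]$, of depth $N=10\cdot2^{10s}$. Each internal node is an interval whose children are its two outer thirds. Give each internal node an independent, uniform pointer to one of its children. Let $\theta_I$ be the midpoint of the leaf reached by following pointers from $I$. The pointers specify the instance.

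Given the pointers, define a random function $h_I$ on each node $I$. On a leaf, $h_I=\operatorname{sign}(\cdot-\theta_I)$.

For an internal node, let $I_1$ be the child it points to and $I_2$ the other child. Let $b\in\{\pm1\}$ be the constant value of $\operatorname{sign}(\cdot-\theta_I)$ on $I\setminus I_1$. Set $h_I=h_{I_1}$ on $I_1$, and toss an independent fair coin.

- On heads, set $h_I=0$ on the middle third and $h_I=h_{I_2}$ on $I_2$.
- On tails, set $h_I=2b$ on the middle third and $h_I=2b-\operatorname{sign}(\cdot-\theta_{I_2})$ on $I_2$.

By induction, $|h_I|\le3$ and $\mathbb Eh_I=\operatorname{sign}(\cdot-\theta_I)$.

With $q=s/n$ and $\chi\sim\mathrm{Bernoulli}(q)$, a sample is $f(w)=\chi(a/q)\int_0^wh_{[0,1]}$. Its gradient variance is at most $9a^2/q=\sigma^2$. Also $\Delta(w)=a|w-w^*|$, where $w^*=\theta_{[0,1]}$.

With probability at least $0.9$, at most $10s$ samples have $\chi=1$. Call a node *ambiguous* if its coin shows heads in every sample with $\chi=1$. Given such values of $\chi$, the $N$ internal nodes on the path to $w^*$ are ambiguous independently, each with probability at least $2^{-10s}$. So the path contains an ambiguous node with probability at least $0.9(1-e^{-10})>0.8$.

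On this event, flip the pointer at the first ambiguous node of the path. This map is a measure-preserving involution. It changes no sample, for two reasons. The heads rule is symmetric in the two children. The rules at the ancestors involve only $b$ and $\theta_{I_2}$, which are unchanged.

The flip moves $w^*$ by at least $2\cdot3^{-N}$. Hence the excess risk is at least $a3^{-N}$ with probability at least $0.4$. Fix a worst choice of pointers and take $\zeta=a3^{-N}/2$. This proves (c). $\square$

## B Proof of Lemma 4

Form $k=160p$ disjoint buckets of size $\lfloor n/k\rfloor$, with means $x_1,\dots,x_k$. Start with weights $a_j=1$. While $\sum_ja_j\ge0.8k$, do the following.

1. Compute the weighted mean $\bar x$ and a top eigenpair $(\lambda,v)$ of $\frac1k\sum_ja_j(x_j-\bar x)(x_j-\bar x)^\top$.
2. Record $(\bar x,\lambda)$, and stop if $\lambda=0$.
3. Put $t_j=\langle v,x_j-\bar x\rangle^2$, and multiply each $a_j$ by $1-t_j/\max_{l:a_l>0}t_l$.

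Each round zeroes a positive weight, so there are at most $k$ rounds. The estimator $\mathsf{RM}_p$ returns the recorded mean with the smallest $\lambda$.

**Step 1: a deterministic guarantee.** Suppose that a set $G$ of at least $0.9k$ indices satisfies $\frac1k\sum_{j\in G}(x_j-\mu)(x_j-\mu)^\top\preceq s^2I$. We show that the error is at most $5s$.

In every round, $A:=\frac1k\sum_{j\in G}a_j$ lies in $[0.7,1]$, and
$$A(\bar x-\mu)=\frac1k\sum_{j\in G}a_j(x_j-\mu)+\frac1k\sum_{j\notin G}a_j(x_j-\bar x).$$
By Cauchy–Schwarz,
$$A\|\bar x-\mu\|\le s+\sqrt{\lambda/10}.\tag{3}$$
If $\lambda>49s^2$, then
$$\Big(\frac1k\sum_{j\in G}a_jt_j\Big)^{1/2}\le s+\sqrt A\,\|\bar x-\mu\|\le2.2s+\sqrt{\lambda/7}<\sqrt{\lambda/2}.$$
Since $\frac1k\sum_ja_jt_j=\lambda$, such a round removes less weight from $G$ than from its complement.

If all rounds were of this kind, at most $0.2k$ weight would ever be removed, and the loop would never end. So some recorded $\lambda$ is at most $49s^2$. Now (3) gives the claim.

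**Step 2: a tail bound.** Let $z_1,\dots,z_k$ be independent and centered, with covariance at most $I$. Define
$$S=\min_{|G|\ge0.95k}\Big\|\frac1k\sum_{j\in G}z_jz_j^\top\Big\|^{1/2}.$$
Suppose that $S>t\ge10$. We claim that some $X\succeq0$ of trace one has $z_j^\top Xz_j>t^2/2$ for more than $k/40=4p$ indices.

If not, the minimax theorem gives weights $a\in[0,1]^k$ with $\sum_j(1-a_j)\le k/40$ and $\|\frac1k\sum_ja_jz_jz_j^\top\|\le t^2/2$. The set $G=\{j:a_j\ge1/2\}$ then shows that $S\le t$, a contradiction.

Let $\gamma=N(0,I/d)$ and $\gamma_X=N(0,X+I/d)$. Then $\mathrm{KL}(\gamma_X\|\gamma)\le d/2$. Define
$$U=\big\{v:\ \|v\|\le5,\ \text{ and } |\langle z_j,v\rangle|\ge t/2\text{ for at least }p\text{ indices}\big\}.$$

Under $\gamma_X$, each index from the claim satisfies $|\langle z_j,v\rangle|\ge t/2$ with probability at least $0.47$. Hence at least a quarter of them do so with probability at least $0.22/0.75$. Also $\gamma_X(\|v\|>5)\le2/25$. Therefore $\gamma_X(U)\ge1/5$.

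The data-processing bound
$$\gamma_X(U)\log\frac1{\gamma(U)}\le\mathrm{KL}(\gamma_X\|\gamma)+\log2$$
now yields $\gamma(U)\ge e^{-6d}$.

On the other hand, for fixed $v$, Chebyshev's inequality and independence give $\Pr(v\in U)\le\binom kp(100/t^2)^p$. By Fubini, Markov's inequality, and $d\le p$,
$$\Pr(S>t)\le e^{6d}(160e)^p(10/t)^{2p}\le(C/t)^{2p}.$$
Integrating gives $\mathbb ES^p\le2C^p$.

**Step 3: conclusion.** The clean bucket means have covariance at most $(2k\sigma^2/n)I$. Apply Step 2 to their centered and rescaled versions. The adversary touches at most $\epsilon n\le k/20$ buckets. Remove these from $G$ and apply Step 1. The error is at most $5S\sigma\sqrt{2k/n}$, whatever the adversary does. $\square$

## C Proof of Theorem 6

Draw the corrupted sample in both runs. In the ideal run it is unused, and so it is independent of the transcript. Put $b=\hat g-g$ and
$$V_t=\sum_{s\le t}\frac{\|b(w_s)\|^2}{\nu_s^2}.$$
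Let $V$ be the final value of $V_t$.

Condition on the ideal transcript. Minkowski's inequality gives $\|V\|_{L^{p/2}}\le Qr_0^2\le p/15$. Hence
$$\Pr\nolimits_{\rm ideal}(V>p/2)\le(2/15)^{p/2}\le e^{-p}.\tag{4}$$

Now condition on the sample instead. The vector $h_t=\mathbf 1\{V_t\le p/2\}\,b(w_t)/\nu_t$ is determined before the $t$-th answer, and $\sum_t\|h_t\|^2\le p/2$. In the ideal run, define
$$Z=\exp\Big(\sum_t\langle h_t,\xi_t\rangle-\tfrac12\sum_t\|h_t\|^2\Big).$$
The Gaussian moment generating function gives $\mathbb EZ=1$ and
$$\mathbb EZ^2\le e^{p/2}\,\mathbb E\exp\Big(2\sum_t\langle h_t,\xi_t\rangle-2\sum_t\|h_t\|^2\Big)=e^{p/2}.$$

On $\{V\le p/2\}$, the variable $Z$ is exactly the density of the real run with respect to the ideal run. Let $E'=E\cup\{V>p/2\}$. The complement of $E'$ lies in $\{V\le p/2\}$, so
$$\Pr\nolimits_{\rm real}(E')=1-\mathbb E_{\rm ideal}[Z\mathbf 1_{(E')^c}]=\mathbb E_{\rm ideal}[Z\mathbf 1_{E'}]\le e^{p/4}\Pr\nolimits_{\rm ideal}(E')^{1/2}.$$
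Together with (4), this proves the theorem. $\square$

## D Analysis of Algorithm 2

We use two standard Gaussian bounds. For $\xi\sim N(0,I_k)$, and for predictable vectors $e_s$ of norm at most one,
$$\Pr\big(\|\xi\|>\sqrt k+\sqrt{2x}\big)\le e^{-x},\qquad\Pr\Big(\max_{t\le T}\sum_{s\le t}\langle\xi_s,e_s\rangle>\sqrt{2Tx}\Big)\le e^{-x}.\tag{5}$$

*Proof of Proposition 7.* Work in units with $R=r=1$. Each of the two kinds of query uses budget at most $p$, which gives the first claim.

Let $w^\circ$ minimize $F$ on $K$. In iteration $t$, put $e_t=w_t-w^\circ$ and $\Phi_t=\|e_t\|_{H_t}^2$, and let $\xi_t$ be the Gaussian vector of the first query. Note that $\|e_t\|\le1$, that $H_t\succeq I$, and that
$$\langle g(w_t),e_t\rangle\ge F(w_t)-F(w^\circ)\ge0.$$

By (5), except with probability $2Te^{-2p}+e^{-p}\le3e^{-p}$, both of the following hold:

- every Gaussian vector used has norm at most $3\sqrt p$;
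- $-\sum_{s\le t}\langle\xi_s,e_s\rangle\le\sqrt{2Tp}$ for all $t$.

Assume this event. The noise in $y$ then has norm at most $3m^2$, and the noise in $z$ has norm at most $3m$.

**There are few dilations.** In a dilation step,
$$\|z\|_{H^{-1}}\ge9m^2-3m^2-3m\ge3m^2.$$
Therefore $\|u\|\le(L+3m)/(3m^2)\le(L+1)/m$. After $m^2$ dilations we would have $\|H\|\le(L+2)^2$, and so $\log\det H\le2d\log(L+2)\le m/25$.

However, each dilation multiplies $\det H$ by $1+1/(10m)$, which would give $\log\det H\ge m/20$. So there are fewer than $m^2$ dilations, and all $T$ iterations are executed.

**The potential stays bounded.** A gradient step satisfies
$$\Phi_{t+1}\le\Phi_t-\frac2T\big(F(w_t)-F(w^\circ)\big)-\frac2{\sqrt{Tp}}\langle\xi_t,e_t\rangle+\frac{81}T.$$

In a dilation step, put $\beta=\langle u,e_t\rangle$. Since $\langle z,e_t\rangle\ge-3m$, we have $\beta\ge-1/m$. If $\Phi_t\le100$, then also $|\beta|\le10$. In that case,
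$$\Phi_{t+1}\le\Phi_t+\frac{\beta^2}{10m}-\frac{2\beta}m+\frac1{m^2}\le\Phi_t+\frac{|\beta|-2\beta}m+\frac1{m^2}\le\Phi_t+\frac4{m^2}.$$

To sum the noise terms over the gradient steps, sum over all steps and subtract the dilation steps. The result is at most
$$\frac2{\sqrt{Tp}}\big(\sqrt{2Tp}+3m^2\sqrt p\big)<9.$$
Induction on $t$ now gives
$$\Phi_{t+1}+\frac2T\sum_{\text{gradient steps }s\le t}\big(F(w_s)-F(w^\circ)\big)\le1+81+4+9=95.$$

There are at least $T/2$ gradient steps. By convexity, the average of the recorded points has excess risk at most $95$. Undoing the scaling completes the proof. $\square$

## E Proof of Theorem 8

We have $p=O(n\alpha^2)$, so $160p\le n$ when $c$ is small. Write
$$\rho(w)=\|w-w^*\|,\qquad r_0(R)=C_0\,\sigma(R)\sqrt{p/n},\qquad\psi(w)=r_0(7\rho(w))\,\rho(w),\qquad\zeta_0=2^{-J}LD.$$

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing with the volume of the disjoint grid cells gives, for $j\ge h$,
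$$\big|\mathcal G_j\cap B(w^*,1.5\delta_h)\big|\le\Big(\sqrt{2\pi e}\,\big(1.5\cdot2^{j-h}+0.5\big)\Big)^d\le(11\cdot2^{j-h})^d.\tag{6}$$

**Step 1: every round has a good candidate.** For each $i$ with $6r_0(3.5\delta_i)\le L$, let $r_i$ be the smallest number in $\{2^{-l}L:0\le l\le J\}$ that is at least $6r_0(3.5\delta_i)$.

Fix a center $v\in\mathcal G_i\cap B(w^*,1.5\delta_i)$. The set $K=\mathcal W\cap B(v,2\delta_i)$ contains $w^*$ and lies in $B(w^*,3.5\delta_i)$. Our choices of $m$ and $p$ satisfy the hypotheses of Proposition 7. The budget $2p/r_i^2$ satisfies the hypothesis of Theorem 6, by Lemma 4. So the real run on $K$ at scale $r_i$ has excess risk at most $400r_i\delta_i$, except with probability $2e^{-p/4}$.

Imagine that the Gaussian vectors for all possible runs are drawn in advance. Take a union bound over rounds, indices $i$, and centers, using (6) and $p\ge20d$. All these runs succeed except with probability
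$$2J(J+1)11^de^{-p/4}\le4J^2e^{-p/8}.$$

On this event, a round that starts at $x$ has a candidate $y\in\mathcal X$ with
$$\Delta(y)\le9600\,\psi(x)+400\zeta_0.\tag{7}$$
To see this, first suppose that $\rho(x)\le\delta_J$. Then $y=x$ works. Otherwise choose $i$ with $\rho(x)\le\delta_i<2\rho(x)$, and distinguish two cases.

- If $6r_0(3.5\delta_i)>L$, then $\Delta(x)\le L\rho(x)\le6\psi(x)$, and again $y=x$ works.
- If not, then $[x]_i$ is one of the centers above. Moreover $r_i\le12r_0(7\rho(x))+2^{-J}L$, which gives (7).

**Step 2: all comparisons are accurate.** For $0\le h\le j\le J$, let
$$S_{h,j}=\Pi_{\mathcal W}\big(\mathcal G_j\cap B(w^*,1.5\delta_h)\big)\subseteq B(w^*,1.5\delta_h).$$
Take $u,v\in S_{h,j}$. By Assumption 2 and Minkowski's inequality, the standard deviation of $f(u)-f(v)$ is at most $\sigma(1.5\delta_h)\|u-v\|$. Lemma 4 in dimension one and Markov's inequality then give
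$$|M(u,v)-F(u)+F(v)|\le e\,2^{(j-h)/2}\,r_0(1.5\delta_h)\,\|u-v\|,\tag{8}$$
except with probability $e^{-p}2^{-p(j-h)/2}$.

By (6) there are at most $(11\cdot2^{j-h})^{2d}$ such pairs. Since $p\ge20d$, inequality (8) holds for all $h,j,u,v$ except with probability $2(J+1)e^{-3p/4}$.

On this event we claim that, for all $x,y\in\mathcal W$,
$$|\mathsf{Gap}(x,y)-\Delta(x)+\Delta(y)|\le112\big(\psi(x)+\psi(y)\big)+\zeta_0.\tag{9}$$
This is immediate if $\|x-y\|\le\delta_J$. Otherwise let $i$ be as in the definition of $\mathsf{Gap}$. Put $\rho=\max\{\rho(x),\rho(y)\}$, and let $h$ be the largest index with $\delta_h\ge\min\{2\rho,D\}$. Then $h\le i$ and $\rho\le\delta_h<4\rho$.

The pairs used by $\mathsf{Gap}$ at level $j$ have endpoints in $S_{h,j}$ and total length at most $3\delta_j$. Their population values telescope to $F(x_J)-F(y_J)$, which is within $\zeta_0$ of $F(x)-F(y)$. By (8), the remaining error is at most
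$$3e\,r_0(6\rho)\,\delta_h\sum_{l\ge0}2^{-l/2}\le112\,r_0(6\rho)\,\rho.$$
This proves (9).

The total failure probability of Steps 1 and 2 is at most $8J^2e^{-p/8}\le\tau$.

**Step 3: contraction.** Put $\kappa=1/28$ and
$$\Omega=\sup_{w\in\mathcal W}\big\{(9600/\kappa)\,\psi(w)-\Delta(w)\big\}\ge0.$$
Then $9600\,\psi(w)\le\kappa(\Delta(w)+\Omega)$ for every $w$.

Let $y$ satisfy (7), and let $x^+$ be the winner of the round. By (9), for every $z\in\mathcal X$,
$$\mathsf{Gap}(y,z)\le(1+\kappa)\Delta(y)+2\kappa\Omega+\zeta_0.$$
Also by (9),
$$\mathsf{Gap}(x^+,y)\ge(1-\kappa)\Delta(x^+)-(1+\kappa)\Delta(y)-2\kappa\Omega-\zeta_0.$$
The selection rule gives $\mathsf{Gap}(x^+,y)\le\max_z\mathsf{Gap}(y,z)$. Combining these inequalities with (7),
$$\Delta(x^+)\le6\Delta(y)+8\kappa\Omega+4\zeta_0\le\tfrac12\big(\Delta(x)+\Omega\big)+2404\zeta_0.$$

Initially $\Delta(x)\le LD$. After $J$ rounds,
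$$\Delta(\hat w)\le\Omega+4809\zeta_0\le\Omega+\zeta.$$
Since $\sqrt{p/n}=O(\alpha)$, the theorem follows. $\square$

## F Analysis of Algorithm 3

Consider the ideal run. The standard inequality for projected gradient steps gives, simultaneously for all $w\in\mathcal W$,
$$\sum_{t\le T}\langle g(w_t),w_t-w\rangle\le\frac{D^2}{2\eta}+\eta\sum_t\big(L^2+\nu^2\|\xi_t\|^2\big)-\nu\sum_t\langle\xi_t,w_t-w_1\rangle+\nu D\Big\|\sum_t\xi_t\Big\|.$$
By (5) and $p\ge d$, except with probability $3e^{-p}$,
$$\sum_t\|\xi_t\|^2\le6Tp,\qquad-\sum_t\langle\xi_t,w_t-w_1\rangle\le D\sqrt{2Tp},\qquad\Big\|\sum_t\xi_t\Big\|\le2.5\sqrt{Tp}.$$
Substituting the parameters gives
$$\sup_{w\in\mathcal W}\frac1T\sum_t\langle g(w_t),w_t-w\rangle\le12Dr.\tag{10}$$

The budget is $T/\nu^2=p/r^2$, and $r$ is four times the bound in Lemma 4. By Theorem 6, inequality (10) holds in the real run except with probability $2e^{-p/4}\le\tau$.

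For convex $F$, the left side of (10) is at least $\Delta(\hat w)$. For monotone $g$, it is at least $\sup_w\langle g(w),\hat w-w\rangle$. This proves both upper bounds.

For the lower bound, apply Theorem 10(a) and (b) to $F=0$ on $B(0,D/2)$, where $\omega_F(a)=aD/2$. The resulting objectives are $\sigma$-Lipschitz, and the larger of the two bounds is of order $\sigma D\alpha_0$. $\square$
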